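# Optimal Hierarchical Hash Codes via Minimum Cost Flow: A Proof by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Jeong, Kim and Song that the optimal sparse hash codes at each level of a hierarchy can be found in polynomial time by minimum cost flow. The idea is that their network can only reorder the bits of a code, and the quadratic penalties do not depend on the order. The theorem then follows from the inequality $xy\le x$ for two bits. The proof needs no lemmas, no vertex loads and no description of the optimal flows. It covers every sparsity, every sibling structure and all nonnegative diagonal cost matrices.

## 1. Introduction

Sparse hash codes speed up similarity search by directing each query to a few buckets. Jeong, Kim and Song [1] arrange the buckets in a tree and choose the codes one level at a time. Each level poses a binary quadratic program, which rewards large activations and penalizes classes that share a bit, with an extra penalty for siblings. Their main result, Theorem 1 of [1], solves this program exactly by a minimum cost flow in a network $G'$.

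The proof in [1] builds a flow from a code and checks conservation layer by layer. Two lemmas then compute the cost of this flow and the cost of an optimal flow, using the *load* of each vertex, that is, the total flow through it.

In this work, we prove the same theorem for the same network by following individual bits. Every vertex responsible for a penalty has equally many incoming and outgoing edges, all of capacity one, so it permutes its input. When the objective is written in the permuted bits, deleting one factor from each product gives the cost of the flow. This deletion never lowers the value, and it changes nothing when the bits are sorted.

## 2. Related works

Representing a convex cost by parallel edges of increasing cost is a classical technique [2, Chapter 14]. Van Hoeve [3, Theorem 3] uses it to minimize the number of pairs of variables with equal values, in a network with one penalty layer and no unary costs. His argument is the shortest we know of and the closest to ours. It observes that parallel edges are filled cheapest first, so that edge $i$ pays for collisions with the $i$ edges before it. We borrow this reading of the coefficient $i$. Jeong and Song [4] treat one penalty layer with unary costs and arbitrary sparsity, and [1] adds the sibling layer.

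Another line of work treats nested groups. Cooper and Živný [5] solve convex cardinality costs on laminar families by convex cost flow, which already gives tractability of the present problem at sparsity one. Panda et al. [6] use two layers of parallel edges for fair matching. Dong and Wu [7] analyze a tree of parallel edges by an exchange argument and an arithmetic series.

Sorting is also a familiar device. It turns the pairwise OSCAR penalty into a linear function of the ordered magnitudes [8, 9], and it is used to encode cardinality constraints in SAT [10]. Our contribution is to read conservation in $G'$ as a reordering of bits and then compare the two objectives term by term. We have not seen the theorem proved this way.

## 3. Problem formulation

Fix a level of the hierarchy. There are $n_c$ classes, with mean embeddings $\mathbf c_1,\dots,\mathbf c_{n_c}\in\mathbb R^d$. The required sparsity $\kappa\le d$ is $k_s$ at the last level and $1$ at the others.

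Two classes are *siblings* if their codes agree at all earlier levels. Let $A_1,\dots,A_l$ be the sibling groups with at least two members, and let $A_0$ contain the remaining classes. We use only that these sets partition $\{1,\dots,n_c\}$. The set $A_0$ may be empty, and $l$ may be zero.

Let $Q=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ and $P=\operatorname{diag}(\beta_1,\dots,\beta_d)$ have nonnegative entries. A *code* $\mathbf z=(\mathbf z_1,\dots,\mathbf z_{n_c})$ is *feasible* if $\mathbf z_p\in\{0,1\}^d$ and $\|\mathbf z_p\|_1=\kappa$ for every $p$. The problem, Equation (4) of [1], is to minimize

$$
\hat g(\mathbf z)=\underbrace{-\sum_{p}\mathbf c_p^\top\mathbf z_p}_{\text{unary term }U(\mathbf z)}
+\underbrace{\sum_{r=1}^{l}\ \sum_{\substack{p,p'\in A_r\\ p\ne p'}}\mathbf z_p^\top Q\,\mathbf z_{p'}}_{\text{sibling penalty}}
+\underbrace{\sum_{p\ne p'}\mathbf z_p^\top P\,\mathbf z_{p'}}_{\text{orthogonality}}
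\tag{1}
$$

over all feasible codes. The pairs $(p,p')$ are ordered.

## 4. Methods

Section 4.1 recalls the network, and Section 4.2 proves the theorem.

### 4.1. The flow network

The network $G'$ has a source $s$, a sink $t$, a vertex $a_p$ for each class, and a vertex $b_{r,q}$ for each $0\le r\le l$ and $1\le q\le d$. Table 1 lists its edges. The network displayed in [1] is the case $\alpha_q=\alpha$, $\beta_q=\beta$ and $\kappa=k_s$.

| Edge | Range | Capacity | Cost |
|---|---|---|---|
| $(s,a_p)$ | all $p$ | $\kappa$ | $0$ |
| $(a_p,b_{r,q})$ | $r\ge0,\ p\in A_r$ | $1$ | $-\mathbf c_p[q]$ |
| $(b_{r,q},b_{0,q})_i$ | $r\ge1,\ 0\le i<\lvert A_r\rvert$ | $1$ | $2\alpha_q i$ |
| $(b_{0,q},t)_i$ | $0\le i<n_c$ | $1$ | $2\beta_q i$ |

*Table 1. The edges of $G'$. The index $i$ numbers parallel edges, and $q$ ranges over $1,\dots,d$.*

For $b=b_{r,q}$, put $w_b=\alpha_q$ if $r\ge1$ and $w_b=\beta_q$ if $r=0$. Thus edge $i$ out of $b$ costs $2w_b i$.

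A *flow* means an integral $s$–$t$ flow $f$ of value $n_c\kappa$ that respects the capacities. Its *code* is given by $\mathbf z_p[q]=f(a_p,b_{r,q})$ for $p\in A_r$. We write $x^b_i\in\{0,1\}$ for its value on edge $i$ out of $b$.

The only outside fact we use is the standard guarantee for the solver named in the theorem, which [1] also relies on. *In a directed multigraph with integer capacities and rational linear costs, the minimum cost for any feasible integer flow value is attained by an integral flow, and such a flow can be computed in polynomial time* [2, Chapters 9–10]. As usual, running times refer to rational input.

### 4.2. Equivalence of the hash code problem and minimum cost flow

**Theorem 1** (Jeong, Kim and Song [1]). *The code of any minimum cost flow in $G'$ is feasible and minimizes (1). Hence one minimum cost flow computation solves (1) exactly in polynomial time.*

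*Proof.* Let $f$ be any flow and $\mathbf z$ its code. The value $n_c\kappa$ saturates the source edges, so conservation at $a_p$ says exactly that $\|\mathbf z_p\|_1=\kappa$.

A vertex $b=b_{r,q}$ meets only edges of capacity one. It has equally many incoming and outgoing edges: $|A_r|$ if $r\ge1$, and $|A_0|+\dots+|A_l|=n_c$ if $r=0$. So conservation at $b$ says exactly that **the outgoing bits are a reordering of the incoming bits**. Thus $x^b$ is a reordering of the list $(\mathbf z_p[q])_{p\in A_r}$ if $r\ge1$, and consequently of the list $(\mathbf z_p[q])_{p=1}^{n_c}$ if $r=0$.

Since $Q$ and $P$ are diagonal, the penalties in (1) add up the pairwise products within these same lists, with weight $2w_b$ per unordered pair. Reordering a list does not change this sum. Therefore

$$
\hat g(\mathbf z)
=U(\mathbf z)+\sum_b 2w_b\sum_i\sum_{j=0}^{i-1}x^b_i\,x^b_j
\ \le\ U(\mathbf z)+\sum_b 2w_b\sum_i\sum_{j=0}^{i-1}x^b_i
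=\operatorname{cost}(f).
\tag{2}
$$

The last equality holds because the innermost sum is $i\,x^b_i$.

Conversely, take any feasible code $\mathbf z$. Saturate the source edges, put $\mathbf z_p$ on the edges out of $a_p$, and let every vertex $b$ sort its incoming bits, ones first, with the vertices $b_{0,q}$ acting last. Sorting is a reordering, so this gives a flow $f_{\mathbf z}$ with code $\mathbf z$. It satisfies $x^b_ix^b_j=x^b_i$ whenever $j<i$, so (2) is an equality for $f_{\mathbf z}$.

In particular, flows exist. If $f^*$ has minimum cost and code $\mathbf z^*$, then for every feasible $\mathbf z$,

$$
\hat g(\mathbf z^*)\le\operatorname{cost}(f^*)\le\operatorname{cost}(f_{\mathbf z})=\hat g(\mathbf z).
$$

Finally, $G'$ has at most $n_c(3d+1)$ edges, so $f^*$ can be found in polynomial time. ∎

Taking $\mathbf z=\mathbf z^*$ shows that the two optimal values coincide. Hence every minimizer $\mathbf z$ of (1) is the code of a minimum cost flow, namely $f_{\mathbf z}$.

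## 5. Comparison with earlier proofs

**Steps removed.** The established argument, written out in [1, 4] and given in compressed form in [3, 7], uses three facts about a bundle of parallel edges with weight $w$ and load $y$.

1. An optimal flow uses, or can be rerouted to use, the first $y$ edges.
2. These edges cost $2w(0+1+\dots+(y-1))=wy(y-1)$.
3. The corresponding part of the penalty is also $wy(y-1)$.

The first fact needs an exchange argument or an extremal bound. The other two evaluate the two objectives separately in order to match them. Citing convex cost flow instead moves the first two facts into the cited reduction.

Our proof replaces all three facts by a degree count and the termwise inequality (2), which holds for every flow. It keeps the flow $f_{\mathbf z}$ of [1], but the degree count already shows that this flow satisfies conservation. The load argument has the advantage of applying to general convex penalties, whereas ours uses the pairwise form of (1).

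**Earlier lemmas as consequences.** Subtracting the two sides of (2) gives, for every flow,

$$
\operatorname{cost}(f)-\hat g(\mathbf z)=\sum_b 2w_b\,\#\{(j,i):\ j<i,\ x^b_j=0,\ x^b_i=1\}.
\tag{3}
$$

The excess cost is therefore a weighted count of inversions. By Section 4.2 it vanishes for $f^*$ and for $f_{\mathbf z}$, which gives the two lemmas of [1]. It follows that an optimal flow is sorted at every vertex with $w_b>0$. At a vertex with $w_b=0$ it need not be sorted, and our proof needs no separate case for this.

**Example.** Let $A_1=\{1,2\}$ and $A_0=\{3\}$, and suppose the three classes have bits $(0,1,1)$ in coordinate $q$. This coordinate contributes the penalty $2\beta_q$. Under sorting, $b_{1,q}$ emits $(1,0)$ and $b_{0,q}$ emits $(1,1,0)$, at cost $2\beta_q$. If they emit $(0,1)$ and $(0,1,1)$ instead, the cost is $2\alpha_q+6\beta_q$. The excess $2\alpha_q+4\beta_q$ comes from one inversion at the first vertex and two at the second, in agreement with (3).

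## 6. Conclusion

We have reproved the minimum cost flow theorem of [1] on its original network, for all nonnegative diagonal cost matrices. A flow is a code whose bits are reordered on their way to the sink. Its cost is at least the objective of that code, and sorting attains equality.

## References

[1] Y. Jeong, Y. Kim, and H. O. Song. End-to-end efficient representation learning via cascading combinatorial optimization. In *CVPR*, 2019. arXiv:1902.10990.

[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[3] W. J. van Hoeve. A hyper-arc consistency algorithm for the soft alldifferent constraint. In *CP*, 2004. arXiv:cs/0407043.

[4] Y. Jeong and H. O. Song. Efficient end-to-end learning for quantizable representations. In *ICML*, 2018. arXiv:1805.05809.

[5] M. C. Cooper and S. Živný. Tractable triangles and cross-free convexity in discrete optimisation. *Journal of Artificial Intelligence Research*, 2012. arXiv:1401.5855.

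[6] A. Panda, H. Sharma, A. Louis, and P. Nimbhorkar. Group fair matchings using convex cost functions. arXiv:2508.12549, 2025.

[7] X. Dong and T. Wu. Near-synchronous multiphoton quantum interference. arXiv:2611.20667, 2026.

[8] H. D. Bondell and B. J. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 2008.

[9] X. Zeng and M. A. T. Figueiredo. Decreasing weighted sorted $\ell_1$ regularization. arXiv:1404.3184, 2014.

[10] N. Eén and N. Sörensson. Translating pseudo-Boolean constraints into SAT. *Journal on Satisfiability, Boolean Modeling and Computation*, 2006.
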